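# Optimal linear rates of inertial forward-backward algorithms for monotone inclusions with an affine or differentiable operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is Lipschitz continuous and monotone, $B$ is maximal monotone, and one of them is strongly monotone. We introduce an inertial algorithm with one forward and one backward step per iteration. If $A$ is affine, the algorithm satisfies, for every $B$, the error bound that Faber polynomials give for linear systems. If the linear part of $A$ is self-adjoint, this is the Chebyshev bound, and it is exactly minimax optimal at every iteration. For nonlinear $A$ that is Fréchet differentiable at the solution, we determine the optimal asymptotic $R$-linear factor in closed form and attain it with a parameter-free, globally convergent variant. Optimality is among deterministic methods in infinite dimension. We also show that differentiability cannot be dropped.

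**Keywords** Monotone inclusion · Forward-backward method · Inertial method · Faber polynomials · Convergence rate

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 65F10 · 90C60

## 1 Introduction

This paper concerns the speed at which splitting algorithms can solve the problem
$$\text{find } p\in\mathcal H \text{ such that } 0\in(A+B)p. \tag{1.1}$$
Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. The forward-backward algorithm [1] and Tseng's modification [2] use values of $A$ and resolvents of $B$. Many variants add inertial or relaxation terms in the hope of converging faster.

Tan and Qin [3] combined inertia and relaxation with the projection and contraction method and an adaptive step size. They proved $R$-linear convergence when $B$ is $\nu$-strongly monotone. The factor guaranteed by their Theorem 4.1 is no smaller than $(1-\nu/(8L))^{1/2}$. For variational inequalities, Kotsalis, Lan and Li [4] obtained $(1+\nu/L)^{-1/2}\approx1-\nu/(2L)$ per evaluation of $A$, with a method related to that of Malitsky and Tam [5]. Both analyses use monotonicity only through
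$$\langle v,x-p\rangle\ge\nu\|x-p\|^2,\qquad\forall x\in\mathcal H,\ v\in(A+B)x. \tag{1.2}$$
This leaves a basic question: *what is the best factor that inertia, relaxation or any other device can achieve?*

For linear systems the answer is classical. The Chebyshev iteration treats self-adjoint operators [6], and Faber polynomials treat operators with a prescribed numerical range [7–9]. Lower bounds appear in [10, 11]. Azizian et al. [12] used polynomial methods to obtain local rates for smooth unconstrained games. These arguments write the error as a polynomial in a fixed operator, which is no longer possible once a nonlinear resolvent is applied at each step.

Exact rates are also known for $L$-smooth, $\mu$-strongly convex minimization. The optimal factor there is $1-\sqrt{\mu/L}$ [13, 14], and composite problems are treated in [15]. For small $\mu/L$, this requires twice as many iterations as the Chebyshev factor, which is approximately $1-2\sqrt{\mu/L}$.

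We show that the bounds of the linear theory survive the addition of an arbitrary maximal monotone operator. Our contributions are as follows. All optimality claims concern deterministic methods in infinite dimension.

(i) For affine $A$, Algorithm 3.1 satisfies Beckermann's bound [8] for linear systems, whatever $B$ is (Theorem 3.1). This determines the minimax error within a factor of $3$ at every iteration.

(ii) For affine $A$ with self-adjoint linear part, the algorithm has a short recurrence and is exactly minimax optimal at every iteration. This covers strongly convex quadratic minimization with any closed convex constraint or regularizer. The same exact result holds for a primal-dual method when $A=C^*DC$, with $D$ firmly nonexpansive and $B$ strongly monotone (Corollaries 3.1 and 3.2, Theorem 5.1).

(iii) Under the assumptions of [3], if $A$ is Fréchet differentiable at $p$, the optimal asymptotic factor per evaluation of $A$ is
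$$\rho_*=\frac{\sin\left(\frac\pi3-\frac23\arctan\frac\nu L\right)}{\sin\left(\frac\pi3+\frac23\arctan\frac\nu L\right)}=1-\frac4{3\sqrt3}\frac\nu L+O\Big(\frac{\nu^2}{L^2}\Big). \tag{1.3}$$
It is attained from any starting point, without knowing $L$ or $\nu$ and with no regularity of $B$ (Theorems 4.2 and 5.2).

(iv) If only (1.2), Lipschitz continuity of $A$ and maximal monotonicity of $B$ are assumed, the optimal factor is the root $\rho_0\in(0,1)$ of $1/\rho_0-\rho_0=\nu/L$ (Theorem 5.3). Since $\rho_0\approx1-\nu/(2L)$, arguments based on (1.2) cannot reach (1.3). Moreover, (1.3) fails for nondifferentiable monotone $A$ when $\nu/L$ is large (Theorem 5.4).

The factors in (i)–(iii) come from linear algebra. What is new, to our knowledge, is that they can be attained for every $B$. The proof uses the positivity property behind [8, 16] in the way that positive kernels are used for nonlinear Volterra equations [17].

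Section 2 collects the tools. Section 3 presents the algorithm and treats affine operators. Section 4 treats nonlinear operators, Sect. 5 proves optimality, and Sect. 6 concludes.

## 2 Preliminaries

An operator $B$ is *$\nu$-strongly monotone* if $B-\nu I$ is monotone. We allow $\nu=0$. If $B$ is also maximal monotone, then so is $B-\nu I$, by Minty's theorem. Problem (1.1) has a unique solution when $A+B$ is strongly monotone [18].

For a bounded linear operator $G$, let $\operatorname{Num}(G)=\{\langle Gz,z\rangle:\|z\|=1\}$ be its numerical range on the complexification of $\mathcal H$. Its closure contains the spectrum of $G$. We write $T_n$ and $U_n$ for the Chebyshev polynomials of the first and second kind.

**Definition 2.1** A *method* is a deterministic procedure that starts from a point $s_0$ and evaluates $A$ at adaptively chosen points. Between evaluations it may apply $(\alpha I+B)^{-1}$ finitely many times, with $\alpha>0$, or with $\alpha\ge0$ if $B$ has a positive modulus of strong monotonicity. Its output after $n$ evaluations of $A$ is denoted by $s_n$, and its *factor* is $\limsup_n\|s_n-p\|^{1/n}$. The *optimal factor* of a class of problems is the infimum over methods of the supremum of this number over problems and starting points.

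**Definition 2.2** A pair $(W,\nu)$ is *admissible* if $W\subset\{\operatorname{Re}z\ge0\}$ is compact, convex, symmetric about the real axis and not a single point, and if $\nu\ge0$ and $-\nu\notin W$.

Fix an admissible pair and put $K=-W$. Let
$$\Psi(\zeta)=c\zeta+c_0+c_1\zeta^{-1}+c_2\zeta^{-2}+\cdots,\qquad c>0,$$
be the conformal map of $\{|\zeta|>1\}$ onto $\mathbb C\setminus K$. Its coefficients are real. Define $\rho=\rho(W,\nu)\in(0,1)$ by $\Psi(1/\rho)=\nu$. For $|w|<1$, set
$$P(w)=w\Psi(1/w)=c+\sum_{j\ge0}c_jw^{j+1},\qquad Q(w)=\Psi'(1/w)=c-\sum_{j\ge0}jc_jw^{j+1}.$$
The Faber polynomials $F_n$ and the polynomials $E_n=F_n'/n$ have the generating functions
$$\frac{Q(w)}{P(w)-zw}=\sum_{n\ge0}F_n(z)w^n,\qquad\frac{w}{P(w)-zw}=\sum_{n\ge1}E_n(z)w^n. \tag{2.1}$$
We put $f_n=F_n(\nu)$, so that $f_0=1$, and $\chi_n=E_n(\nu)/f_n$ for $n\ge1$.

**Lemma 2.1** ([19]) *For $n\ge1$, the function $F_n(\Psi(\zeta))-\zeta^n$ vanishes at infinity and has modulus at most $1$ on $\{|\zeta|>1\}$.*

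**Lemma 2.2** *For $n\ge1$ we have $f_n\ge\rho^{-n}-1\ge(1-\rho)\rho^{-n}$. Moreover, $\inf_n\chi_n>0$ and $\nu\chi_n\le1$. The last inequality is strict unless $W\subset i\mathbb R$.*

*Proof* Lemma 2.1 gives the bound on $f_n$ and shows that the zeros $z_1,\dots,z_n$ of $F_n$ lie in $K$. We have
$$\chi_n=\frac1n\sum_{j=1}^n\operatorname{Re}\frac1{\nu-z_j}.$$
On the compact set $K$, the quantity $\operatorname{Re}(\nu-z)$ is positive and at least $\nu$. This gives both bounds on $\chi_n$.

If $\nu\chi_n=1$, then all $z_j$ vanish, and Lemma 2.1 forces $c_0=0$. The bounded harmonic function $\operatorname{Re}[\Psi(\zeta)-c(\zeta-1/\zeta)]$ is then zero at infinity and has nonpositive boundary values. Hence it vanishes identically, and $W\subset i\mathbb R$. □

**Lemma 2.3** *If $\operatorname{Num}(G)\subset W$, both series in (2.1) converge in norm for $z=-G$ and $|w|<1$. For all $y_0,\dots,y_n\in\mathcal H$,*
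$$\Gamma(y_0,\dots,y_n):=\sum_{0\le j\le k\le n}\langle F_{k-j}(-G)y_j,y_k\rangle\ge0. \tag{2.2}$$

*Proof* The spectrum of $-G$ lies in $K$. Thus $P(w)I+wG$ is invertible for $|w|<1$, which gives convergence.

Let $z\in K$. Since $K$ is convex, $g(w)=1/(\Psi(1/w)-z)$ maps the unit disc conformally onto a domain that is starlike about $g(0)=0$. The criterion for starlikeness [20, Theorem 2.10] gives $\operatorname{Re}(wg'/g)>0$, that is, $\operatorname{Re}[Q/(P-zw)]>0$.

Put $\mathcal F(w)=Q(w)(P(w)I+wG)^{-1}$. For a complex unit vector $x$, let $y=(PI+wG)x$ and $z=-\langle Gx,x\rangle\in K$. Then
$$\operatorname{Re}\langle\mathcal F(w)y,y\rangle=\operatorname{Re}\big[Q\,\overline{(P-zw)}\big]\ge0.$$
By invertibility and scaling, the left side is nonnegative for every $y$. Take $w=te^{i\theta}$ and $y=\sum_jy_je^{ij\theta}$, integrate over $\theta$, and let $t\uparrow1$ to obtain (2.2). □

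**Lemma 2.4** *Let $0\le\mu<L$, $\nu\ge0$, $\mu+\nu>0$ and $W_{\mu,L}=\{z:|z|\le L,\ \operatorname{Re}z\ge\mu\}$. Then*
$$\rho(W_{\mu,L},\nu)=\frac{\sin(\gamma(\pi/2-\alpha))}{\sin(\gamma(\pi/2+\alpha))},\qquad\gamma=\frac{\pi}{2\pi-\arccos(\mu/L)},\quad\alpha=\arctan\frac{\mu+\nu}{\sqrt{L^2-\mu^2}}. \tag{2.3}$$

*Proof* Let $h=\sqrt{L^2-\mu^2}$. The map $z\mapsto(ih+z-\mu)/(ih-z+\mu)$ sends the exterior of $W_{\mu,L}$ onto the sector $0<\arg<\pi/\gamma$. Its power with exponent $\gamma$ maps onto the upper half-plane and sends $-\nu$ and $\infty$ to $e^{2i\gamma\alpha}$ and $e^{i\gamma\pi}$. Hence $\rho=|e^{2i\gamma\alpha}-e^{i\gamma\pi}|/|e^{2i\gamma\alpha}-e^{-i\gamma\pi}|$, which is (2.3). □

For $\mu=0$ this is (1.3). The case $\nu=0$ appears in [9].

## 3 The algorithm and its strong convergence

We use the following conditions.

(C1) The pair $(W,\nu)$ is admissible, and $B$ is maximal monotone and $\nu$-strongly monotone.

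(C2) $Ax=Gx-h$, where $h\in\mathcal H$ and $G$ is bounded and linear with $\operatorname{Num}(G)\subset W$.

---

**Algorithm 3.1**

**Initialization:** Choose $s_0\in\mathcal H$. Set $u_0=s_0$ and $n:=0$.

**Step 1.** Compute
$$u_{n+1}=-\frac1{cf_{n+1}}\Big[f_nAs_n+nc_ns_0+\sum_{j=0}^nc_jf_{n-j}\big(s_{n-j}+j(s_{n-j}-u_{n-j})\big)\Big].$$

**Step 2.** Compute $s_{n+1}=\big(I+\chi_{n+1}(B-\nu I)\big)^{-1}u_{n+1}$.

Set $n:=n+1$ and go to Step 1.

---

**Remark 3.1** By Lemma 2.2, Step 2 is one application of $(\alpha I+B)^{-1}$ with $\alpha=1/\chi_{n+1}-\nu\ge0$. For $B=\nu I$ we have $u_n=s_n$, and the algorithm is the classical Faber iteration. The new ingredient is the term $j(s_{n-j}-u_{n-j})$: the displacement caused by a past backward step is weighted by its age.

For $n\ge1$, put
$$b_n=\frac{u_n-s_n}{\chi_n}\in(B-\nu I)s_n,\qquad v_n=As_n+\nu s_n+b_n\in(A+B)s_n.$$
The main estimate does not require $A$ to be affine.

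**Lemma 3.1** *Assume (C1). Let $p$ solve (1.1), and let $G$ be bounded and linear with $\operatorname{Num}(G)\subset W$. Put $b^*=-Ap-\nu p$ and*
$$\xi_n=f_n(s_n-p),\qquad\eta_n=f_n\chi_n(b_n-b^*),$$
$$\omega_n=As_n-Ap-G(s_n-p),\qquad d_n=-\sum_{j=0}^{n-1}f_jE_{n-j}(-G)\omega_j.$$
*Then, for all $n\ge1$,*
$$\big(\|\xi_n\|^2+\|\eta_n\|^2\big)^{1/2}\le2\|s_0-p\|+2\sum_{k=1}^n\|d_k\|. \tag{3.1}$$

*Proof* We first derive an equation for the errors. Comparing coefficients of $w^{n+1}$ shows that Step 1 is equivalent to the identity of formal power series
$$P\sum_{n\ge0}f_ns_nw^n+w\sum_{n\ge0}f_nAs_nw^n+Q\sum_{n\ge1}f_n\chi_nb_nw^n=Qs_0. \tag{3.2}$$
This identity also holds with every $s_n$ replaced by $p$ and every $b_n$ by $b^*$. Indeed, by (2.1) its left side is then
$$\frac{Q}{P-\nu w}\,(Pp+wAp+wb^*)=Qp.$$
Subtracting the two identities gives
$$(PI+wG)\sum_{n\ge0}\xi_nw^n=Q\Big(\xi_0-\sum_{n\ge1}\eta_nw^n\Big)-w\sum_{n\ge0}f_n\omega_nw^n.$$
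Multiply by $(PI+wG)^{-1}$ and use (2.1). For $n\ge1$ we obtain
$$\xi_n+\eta_n=a_n+d_n,\qquad a_n:=F_n(-G)\xi_0-\sum_{j=1}^{n-1}F_{n-j}(-G)\eta_j. \tag{3.3}$$

Next, define the energy $\mathcal E_n=4\Gamma(\xi_0,-\eta_1,\dots,-\eta_n)$, so that $\mathcal E_0=4\|\xi_0\|^2$. By (2.2), every $y\in\mathcal H$ satisfies
$$0\le4\Gamma(\xi_0,-\eta_1,\dots,-\eta_{n-1},y)=\mathcal E_{n-1}-\|a_n\|^2+\|a_n+2y\|^2.$$
The choices $y=-a_n/2$ and $y=-\eta_n$ give
$$\|a_n\|^2\le\mathcal E_{n-1},\qquad\mathcal E_n=\mathcal E_{n-1}-\|a_n\|^2+\|a_n-2\eta_n\|^2. \tag{3.4}$$

Since $b^*\in(B-\nu I)p$ and $B-\nu I$ is monotone, we have $\langle\xi_n,\eta_n\rangle\ge0$. Therefore, by (3.3),
$$\|a_n-2\eta_n\|\le\|\xi_n-\eta_n\|+\|d_n\|\le\|\xi_n+\eta_n\|+\|d_n\|\le\|a_n\|+2\|d_n\|.$$
Together with (3.4), this yields $\sqrt{\mathcal E_n}\le\sqrt{\mathcal E_{n-1}}+2\|d_n\|$. Finally,
$$\big(\|\xi_n\|^2+\|\eta_n\|^2\big)^{1/2}\le\|\xi_n+\eta_n\|\le\sqrt{\mathcal E_{n-1}}+\|d_n\|,$$
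and (3.1) follows by summation. □

**Theorem 3.1** *Under (C1) and (C2), problem (1.1) has a unique solution $p$, and Algorithm 3.1 satisfies*
$$\|s_n-p\|\le\frac{2}{F_n(\nu)}\|s_0-p\|\le\frac{2\rho^n}{1-\rho^n}\|s_0-p\|,\qquad\forall n\ge1.$$

*Proof* The operator $A+B$ is strongly monotone with modulus $\nu+\min_{z\in W}\operatorname{Re}z>0$. Apply Lemma 3.1, in which all $d_n$ vanish, and Lemma 2.2. □

When $W$ is a segment, $c_j=0$ for $j\ge2$ and the recurrence is short.

**Corollary 3.1** *Let $Ax=Gx-h$, where $G$ is self-adjoint with spectrum in $[\mu,L]$ and $0\le\mu<L$. Let $B$ be maximal monotone and $\nu$-strongly monotone, with $\mu+\nu>0$. Put*
$$\sigma=\frac{L+\mu+2\nu}{L-\mu},\qquad Mx=\frac{(L+\mu)x-2Ax}{L-\mu},\qquad\chi_n=\frac{2U_{n-1}(\sigma)}{(L-\mu)T_n(\sigma)}.$$
*Set $u_0=s_0$, $u_1=Ms_0/\sigma$ and, for $n\ge1$,*
$$s_n=\big(I+\chi_n(B-\nu I)\big)^{-1}u_n,\qquad u_{n+1}=\frac{2T_n(\sigma)Ms_n-T_{n-1}(\sigma)(2s_{n-1}-u_{n-1})}{T_{n+1}(\sigma)}. \tag{3.5}$$
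*Then $\|s_n-p\|\le\|s_0-p\|/T_n(\sigma)$ for all $n$.*

*Proof* For $W=[\mu,L]$ we have $c=c_1=(L-\mu)/4$ and $c_0=-(L+\mu)/2$. By (2.1), $f_n=2T_n(\sigma)$ and $E_n(\nu)=U_{n-1}(\sigma)/c$ for $n\ge1$. Algorithm 3.1 becomes (3.5), and Theorem 3.1 applies. □

**Remark 3.2** To minimize a strongly convex quadratic over a closed convex set $X$, take $\nu=0$, so that $s_n$ is the projection of $u_n$ onto $X$. Then (3.5) is the projected Chebyshev iteration with one change: the older iterate is replaced by the reflection $2s_{n-1}-u_{n-1}$. The signal and image recovery models of [3] have this form once a Tikhonov term is added.

**Corollary 3.2** *Let $A=C^*DC$, where $C$ is a linear map into a real Hilbert space with $\|C\|^2\le L$, and $D$ is firmly nonexpansive on that space. Let $B$ be maximal monotone and $\nu$-strongly monotone, with $\nu>0$. Given $x_0$, one can compute a point $x_{2n}$ with*
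$$\|x_{2n}-p\|\le\frac{\|x_0-p\|}{T_n(1+2\nu/L)}$$
*using $n$ products with each of $C$ and $C^*$, and $n$ backward steps for each of $B$ and $D^{-1}$.*

*Proof* On the product space, define
$$\tilde A(x,y)=\sqrt\nu\,(C^*y,-Cx),\qquad\tilde B(x,y)=Bx\times\sqrt\nu\,D^{-1}(\sqrt\nu\,y).$$
The operator $\tilde B$ is maximal monotone and $\nu$-strongly monotone. The zero of $\tilde A+\tilde B$ is $(p,y^*)$, where $y^*=D(Cp)/\sqrt\nu$.

Apply Algorithm 3.1 with $W=i[-\sqrt{\nu L},\sqrt{\nu L}]$, and write $s_k=(x_k,y_k)$. Here $c=-c_1=\sqrt{\nu L}/2$ and $c_0=0$. Thus $1/\rho-\rho=2\sqrt{\nu/L}$, and (2.1) gives
$$f_{2n}=\rho^{-2n}+\rho^{2n}=2T_n(1+2\nu/L),\qquad n\ge1.$$
Since $c_0=0$, the first components at even indices and the second components at odd indices form a closed recursion that does not involve $y_0$. We compute only these components, at the stated cost. In Theorem 3.1 we may therefore take $y_0=y^*$. □

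For small $\nu/L$, this factor is approximately $1-2\sqrt{\nu/L}$, compared with $1-\sqrt{\nu/L}$ in the bound of Chambolle and Pock [21]. The reflections in both corollaries are of the kind used in Peaceman–Rachford splitting [1].

## 4 $R$-linear convergence for nonlinear operators

We now replace (C2) with the following condition.

(C2)′ $A$ is Lipschitz continuous and $\mu$-strongly monotone, where $\mu\ge0$ and $\mu+\nu>0$. It is Fréchet differentiable at the solution $p$, and $\operatorname{Num}(A'(p))\subset W$.

**Theorem 4.1** *Assume (C1) and (C2)′, and let $\{s_n\}$ be generated by Algorithm 3.1.*

(i) *For each $r\in(\rho,1)$ there are $\delta,M_0>0$ such that $\|s_0-p\|\le\delta$ implies*
$$\|s_n-p\|+\|v_n\|\le M_0r^n\|s_0-p\|,\qquad\forall n\ge1.$$

(ii) *Whenever $s_n\to p$, we have $\limsup_n\|s_n-p\|^{1/n}\le\rho$.*

*Proof* We use Lemma 3.1 with $G=A'(p)$. Fix $r\in(\rho,1)$ and put
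$$t=\frac r\rho>1,\qquad S=\sum_{j\ge1}\|E_j(-G)\|t^{-j}<\infty,\qquad\varepsilon=\frac{t-1}{4St}.$$
Choose $\delta_1>0$ such that $\|Ax-Ap-G(x-p)\|\le\varepsilon\|x-p\|$ whenever $\|x-p\|\le\delta_1$.

(i) Let $\delta=(1-\rho)\delta_1/4$ and $M_1=4\|s_0-p\|$. Suppose that $\|\xi_j\|\le M_1t^j$ for all $j<n$, as is true for $n=1$. By Lemma 2.2,
$$\|s_j-p\|\le\frac{M_1r^j}{1-\rho}\le\delta_1,\qquad j<n.$$
Hence $f_j\|\omega_j\|\le\varepsilon M_1t^j$ for $j<n$, and $\|d_k\|\le\varepsilon M_1St^k$ for $k\le n$. Now (3.1) gives
$$\big(\|\xi_n\|^2+\|\eta_n\|^2\big)^{1/2}\le\frac{M_1}2+2\varepsilon M_1S\frac{t^{n+1}}{t-1}\le M_1t^n.$$
By induction this holds for all $n$. Lemma 2.2 then bounds $\|s_n-p\|$ and $\|b_n-b^*\|$ by a constant times $r^n\|s_0-p\|$. The claim follows from
$$v_n=(As_n-Ap)+\nu(s_n-p)+(b_n-b^*).$$

(ii) Only finitely many indices $j$ have $\|s_j-p\|>\delta_1$. Their total contribution to $2\sum_{k\le n}\|d_k\|$ is at most $M_2t^n$, for some constant $M_2$. The same induction, with $M_1=4\|s_0-p\|+2M_2$, gives $\|\xi_n\|\le M_1t^n$. Thus the factor is at most $r$, and we let $r\downarrow\rho$. □

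We next remove the need for a good starting point and for knowledge of $W$ and $\nu$. The residual $v_n$ is computable, so a guess for these data can be tested.

A *candidate* is a tuple $(\tilde W,\tilde\nu,N,r)$, where $(\tilde W,\tilde\nu)$ is admissible, $\tilde W$ is a polygon with rational vertices and nonempty interior, $N\ge1$ is an integer, and $\tilde\nu$ and $r\in(0,1)$ are rational. List all candidates, allowing repetitions, so that the $j$th has $N\le j$.

The algorithm stores a pair $(s,v)$ with $v\in(A+B)s$, together with $As$. A *trial* of a candidate runs $N$ steps of Algorithm 3.1 from $s$ with the data $(\tilde W,\tilde\nu)$ and computes $v_N$. This costs $N$ evaluations of $A$. The steps are well defined even for a wrong guess, because $\tilde\nu\chi_n<1$. The trial *succeeds* if $\|v_N\|\le r^N\|v\|$, and then $(s_N,v_N)$ replaces $(s,v)$. Otherwise its result is discarded.

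---

**Algorithm 4.1**

**Initialization:** Set $x_1=s=s_0$, $\lambda_1=1$ and $m:=1$. The output at any time is the stored point $s$.

**Step 1.** Take one self-adaptive Tseng step [22]:
$$t_m=(I+\lambda_mB)^{-1}(x_m-\lambda_mAx_m),\qquad x_{m+1}=t_m-\lambda_m(At_m-Ax_m),$$
$$\lambda_{m+1}=\min\Big\{\lambda_m,\frac{\|x_m-t_m\|}{2\|Ax_m-At_m\|}\Big\},$$
where a zero denominator gives $+\infty$. Put $g_m=(x_m-x_{m+1})/\lambda_m\in(A+B)t_m$. If $m=1$ or $\|g_m\|<\|v\|$, store $(t_m,g_m)$.

**Step 2.** Sort the first $m$ candidates by nondecreasing $r$. Repeat trials of the first until one fails, then pass to the next, and so on. Stop when the list is exhausted or the successful trials of this round have used at least $m^3$ evaluations.

Set $m:=m+1$ and go to Step 1.

---

**Theorem 4.2** *Suppose that (C1) and (C2)′ hold for some $(W,\nu)$. Then, from every starting point, the factor of Algorithm 4.1 is at most $\rho(W,\nu)$.*

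*Proof* The steps $\lambda_m$ decrease to a positive limit, since $A$ is Lipschitz continuous. From $\langle g_m,t_m-p\rangle\ge0$ we get
$$\|x_{m+1}-p\|^2\le\|x_m-p\|^2-\Big(1-\frac{\lambda_m^2}{4\lambda_{m+1}^2}\Big)\|x_m-t_m\|^2.$$
Thus $x_m-t_m\to0$ and $g_m\to0$. Every round is finite, so the stored residual $\|v\|$ decreases to zero. Strong monotonicity gives $\|s-p\|\le\|v\|/(\mu+\nu)$.

Fix a rational $r\in(\rho(W,\nu),1)$. For $t>1$, the set $K_t=\mathbb C\setminus\Psi(\{|\zeta|>t\})$ is a neighborhood of $K$ with exterior map $\Psi(t\zeta)$. If $-\tilde W\subset K_t$ and $\tilde\nu\notin K_t$, the Schwarz lemma gives $\rho(\tilde W,\tilde\nu)\le t/\Psi^{-1}(\tilde\nu)$. Taking $t$ close to $1$, we find a rational polygon $\tilde W\supset W$ and a rational $\tilde\nu\le\nu$ that form an admissible pair, with $\mu+\tilde\nu>0$ and $\rho(\tilde W,\tilde\nu)<r$.

Apply Theorem 4.1(i) to this pair with a rate strictly smaller than $r$. It shows that, for some $N$, the candidate $(\tilde W,\tilde\nu,N,r)$ succeeds whenever $\|v\|$ is small enough. Hence, from some round on, this candidate is on the list and never fails. In each such round $m$, successful trials use at least $m^3$ evaluations, and they reduce $\|v\|$ by a factor of at most $r$ per evaluation.

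Step 1, failed trials and a trial in progress account for $O(m^2)$ evaluations in round $m$. If the $n$th evaluation occurs in round $m$, then $n$ is at least of order $m^4$, and all but $O(m^3)=o(n)$ evaluations belong to the successful trials just described. Therefore $\|s-p\|=O(r^{n-o(n)})$. Let $r\downarrow\rho(W,\nu)$. □

## 5 Optimality

In this section $\mathcal H$ is infinite-dimensional, and the lower bounds take $s_0=0$. Write $\mathcal K_n(G,h)=\operatorname{span}\{h,Gh,\dots,G^{n-1}h\}$.

The next lemma is a resisting-oracle argument in the manner of [10]. It uses many copies of one operator, so that queries outside the Krylov space gain nothing. A related block Krylov reduction appears in [23].

**Lemma 5.1** *Let $G_0$ be a bounded operator on a real Hilbert space $\mathcal H_0$ with cyclic vector $h$, and let $a\in\mathbb R$. For every method, there are a linear isometry $V:\mathcal H_0\to\mathcal H$ and an operator $G$ on $\mathcal H$ such that:*

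(i) *$G$ is an orthogonal sum of copies of $G_0$ and of $aI$, and $GV=VG_0$;*

(ii) *for $Ax=Gx-Vh$ and $B=\nu I$, the outputs satisfy $V^*s_n\in\mathcal K_n(G_0,h)$ for all $n$.*

*Proof* Let $(e_i)$ be the finite or infinite orthonormal basis obtained from $h,G_0h,\dots$ by the Gram–Schmidt process. Then $G_0e_i\in\operatorname{span}\{e_j:j\le i+1\}$. While the method runs, we build mutually orthogonal copies of this basis in $\mathcal H$, called chains. Initially there is one empty *main* chain. If the method stops, we let it query $0$ forever.

Whenever the method produces a query or an output outside the span of the vectors defined so far, we start a new chain with its normalized component orthogonal to that span. At each query to $A$, we then extend every incomplete chain by one unit vector orthogonal to all previous ones.

We require $G$ to act on each chain as $G_0$ acts on $(e_i)$, and $V$ to map $(e_i)$ to the main chain. The query lies in the span before the extension, so its answer is determined by the vectors available after the extension.

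In the limit all chains are complete. Put $G=aI$ on the orthogonal complement of their span. When $s_n$ is produced, the main chain has at most $n$ vectors, and its later vectors are orthogonal to $s_n$. This proves (ii). □

**Theorem 5.1**

(i) *For every admissible $(W,\nu)$ and every method, there is a problem satisfying (C1) and (C2), with $\|G\|\le\max_{z\in W}|z|$ and $p\neq s_0$, on which $\|s_n-p\|\ge\rho^n\|s_0-p\|$ for all $n$.*

(ii) *For the problems of Corollary 3.1, the minimax value of $\|s_N-p\|/\|s_0-p\|$ is $1/T_N(\sigma)$, for every $N\ge1$.*

(iii) *For the problems of Corollary 3.2, the minimax relative error of deterministic procedures that know $B$ and $D$ and make at most $2N$ products with $C$ or $C^*$ is $1/T_N(1+2\nu/L)$.*

*Proof* If $(G_0+\nu I)p_0=h$, the problem in Lemma 5.1 has the solution $p=Vp_0$, and
$$\|s_n-p\|\ge\operatorname{dist}\big(p_0,\mathcal K_n(G_0,h)\big). \tag{5.1}$$

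(i) On $\ell^2$, define
$$(G_0x)_i=-cx_{i-1}-\sum_{j\ge0}c_jx_{i+j},\qquad i\ge1,\quad x_0:=0.$$
This is a compression of multiplication by $-\Psi$ on $L^2$ of the unit circle. The boundary values of $-\Psi$ lie in $W$. Hence $\operatorname{Num}(G_0)\subset W$ and $\|G_0\|\le\max_W|z|$. With $a\in W\cap\mathbb R$, the same holds for $G$.

Let $p_0=(\rho^i)_{i\ge1}$ and $h=ce_1$. The equation $\Psi(1/\rho)=\nu$ gives $(G_0+\nu I)p_0=h$. Since $\mathcal K_n(G_0,h)=\operatorname{span}\{e_1,\dots,e_n\}$, the right side of (5.1) is $\rho^n\|p_0\|$.

(ii) The upper bound is Corollary 3.1. For the lower bound, let
$$\lambda_j=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{j\pi}N,\qquad0\le j\le N,$$
and let $\ell_j$ be the Lagrange polynomials of these nodes. The sign of $\ell_j(-\nu)$ is $(-1)^j$. Interpolating $T_N((L+\mu-2\lambda)/(L-\mu))$ therefore gives $\sum_j|\ell_j(-\nu)|=T_N(\sigma)$.

Take $G_0=\Lambda=\operatorname{diag}(\lambda_j)$ and $a=\mu$. Let $p_0$ be the unit vector with entries $(|\ell_j(-\nu)|/T_N(\sigma))^{1/2}$. The vector $h=(\Lambda+\nu I)p_0$ is cyclic. Each element of $p_0-\mathcal K_N(\Lambda,h)$ equals $q(\Lambda)p_0$ for a polynomial with $\deg q\le N$ and $q(-\nu)=1$. By the Cauchy–Schwarz inequality,
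$$1=\sum_j\ell_j(-\nu)q(\lambda_j)\le T_N(\sigma)\,\|q(\Lambda)p_0\|.$$
Now use (5.1).

(iii) The upper bound is Corollary 3.2. Take $\Lambda,p_0,h$ from (ii), with $\mu>0$, and set
$$C_0=\begin{pmatrix}0&\Lambda^{1/2}\\ \Lambda^{1/2}&0\end{pmatrix},\qquad d=(0,\Lambda^{-1/2}h).$$
The eigenvalues of $C_0$ are simple, and $d$ has a nonzero component along each eigenvector, so $d$ is cyclic.

For a self-adjoint $C$ and $Dy=y-Vd$, the procedure can be simulated by $2N+1$ evaluations of $x\mapsto Cx-Vd$, the first at $0$. Lemma 5.1 with $a=0$ provides such a $C$, with $\|C\|^2\le L$. The solution is $V(p_0,0)$, and the first components of vectors in $\mathcal K_{2N+1}(C_0,d)$ lie in $\mathcal K_N(\Lambda,h)$. By (ii), the relative error is at least $1/T_N(\sigma)$. Let $\mu\downarrow0$. □

Since a method may also return $s_0$, Theorems 3.1 and 5.1(i) place the minimax relative error under (C1) and (C2) in $[\rho^n,3\rho^n]$ for every $n$. We can now answer the question of the introduction for differentiable operators.

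**Theorem 5.2** *Let $0\le\mu<L$, $\nu\ge0$ and $\mu+\nu>0$. Consider the problems in which $A$ is $L$-Lipschitz, $\mu$-strongly monotone and Fréchet differentiable at the solution, and $B$ is maximal monotone and $\nu$-strongly monotone. The optimal factor of this class is (2.3), and Algorithm 4.1 attains it.*

*Proof* We have $\operatorname{Num}(A'(p))\subset W_{\mu,L}$, so Theorem 4.2 gives the upper bound. The problems of Theorem 5.1(i) with $W=W_{\mu,L}$ belong to the class and give the lower bound. Lemma 2.4 evaluates the factor. □

The last two results explain the hypotheses. The algorithm in the next proof is the operator extrapolation method of [4] with different parameters.

**Theorem 5.3** *Let $\nu>0$. Consider the problems in which $A$ is $L$-Lipschitz but possibly nonmonotone, $B$ is maximal monotone, and a solution $p$ satisfies (1.2). The optimal factor of this class is the root $\rho_0\in(0,1)$ of $1/\rho_0-\rho_0=\nu/L$.*

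*Proof* Write $r=\rho_0$. For the upper bound, let $\chi=1/(2Lr)$, $s_{-1}=s_0$, $\Delta_n=As_n-As_{n-1}$ and
$$s_{n+1}=(I+\chi B)^{-1}(s_n-\chi As_n-\chi r^2\Delta_n).$$
Put $z_n=s_n-p$ and $\delta_n=s_n-s_{n-1}$. Then $-2Lr\delta_{n+1}+\Delta_{n+1}-r^2\Delta_n\in(A+B)s_{n+1}$. Since $\nu+Lr=L/r$, condition (1.2) gives
$$\tfrac Lr\|z_{n+1}\|^2-\langle\Delta_{n+1},z_{n+1}\rangle+Lr\|\delta_{n+1}\|^2\le Lr\|z_n\|^2-r^2\langle\Delta_n,z_n\rangle-r^2\langle\Delta_n,\delta_{n+1}\rangle.$$
The last term is at most $\frac{Lr}2\|\delta_{n+1}\|^2+\frac{Lr^3}2\|\delta_n\|^2$. Hence
$$\Theta_n:=\tfrac Lr\|z_n\|^2-\langle\Delta_n,z_n\rangle+\tfrac{Lr}2\|\delta_n\|^2\ge\tfrac L{2r}\|z_n\|^2$$
satisfies $\Theta_{n+1}\le r^2\Theta_n$. Thus $\|z_n\|\le\sqrt2\,r^n\|z_0\|$.

For the lower bound, let $(e_i)_{i\ge1}$ be orthonormal. Let $B$ be the normal cone of $X=\{\sum_ix_ie_i:0\le x_i\le r^i\}$, and put
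$$Ax=-L\Big(e_1+\sum_{i\ge1}\langle x,e_i\rangle e_{i+1}\Big),\qquad p=\sum_{i\ge1}r^ie_i.$$
Then $-Ap\in Bp$. For $x\in X$, write $x_i=r^i(1-t_i)$ with $t_i\in[0,1]$, and put $t_0=0$. Using $t_i^2\le t_i$ and $t_{i-1}t_i\le t_{i-1}$, we obtain
$$\begin{aligned}\langle Ax,x-p\rangle-\nu\|x-p\|^2&=L\sum_{i\ge1}\big[r^{2i-1}(1-t_{i-1})t_i-(r^{2i-1}-r^{2i+1})t_i^2\big]\\&\ge L\sum_{i\ge1}\big(r^{2i+1}t_i-r^{2i-1}t_{i-1}\big)=0.\end{aligned}$$
Since $\langle b,x-p\rangle\ge0$ for $b\in Bx$, condition (1.2) holds.

Given a method, choose $e_n$ at the $n$th evaluation of $A$, orthogonal to the earlier $e_i$ and to all points produced so far, including the current query. Every answer of $A$, and every projection onto $X$, then depends only on vectors already chosen. Moreover, $s_n\perp e_i$ for $i>n$, so $\|s_n-p\|\ge r^n\|p\|$. □

**Theorem 5.4** *Consider all problems in which $A$ is monotone and $L$-Lipschitz, and $B$ is maximal monotone and $\nu$-strongly monotone. As $\nu/L\to\infty$, the optimal factor is $(1+o(1))L/\nu$. For large $\nu/L$ it therefore exceeds $\rho_*=\big(\frac4{3\sqrt3}+o(1)\big)L/\nu$.*

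*Proof* The upper bound follows from Theorem 5.3, since $\rho_0\le L/\nu$. For the lower bound, scale so that $L=1$. Let $0<r\le1/16$ and $\varepsilon=8/\log(1/r)$. For an orthonormal sequence $(e_i)_{i\ge1}$, put
$$p_k=\sum_{i\le k}r^ie_i,\qquad p=\lim_kp_k,\qquad J_kx=\langle x,e_{k+1}\rangle e_k-\langle x,e_k\rangle e_{k+1}.$$
With $t=\log(\|x-p_k\|/r^k)/\log(1/r)$, define the continuous map
$$\Phi_k(x)=\begin{cases}J_kp_k,&t\le-1/2,\\ J_kp_k+(1+2t)J_k(x-p_k),&-1/2\le t\le0,\\ (1-4t)J_kx,&0\le t\le1/4,\\ 0,&t\ge1/4.\end{cases}$$
We have $\|\nabla t\|=\varepsilon/(8\|x-p_k\|)$, and $\|J_kx\|\le2\|x-p_k\|$ when $t\ge0$. On each piece, $\Phi_k'$ is therefore a skew operator of norm at most $1$ plus an operator of norm at most $\varepsilon$.

Since $r^{3/4}+r<r^{1/2}$, the support of $\Phi_{k+1}$ lies inside the ball on which $\Phi_k=J_kp_k=-r^ke_{k+1}$. These balls are nested and shrink to $p$. The series
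$$A_0=-e_1+\sum_{k\ge1}\Phi_k$$
converges uniformly, and $A_0p=-p/r$. On any segment avoiding $p$, the map $A_0$ is piecewise smooth, and at most one summand has a nonzero derivative at each point. Integration along segments and continuity show that $A=(A_0+\varepsilon I)/(1+2\varepsilon)$ is monotone and $1$-Lipschitz. The point $p$ solves (1.1) with
$$B=\nu I,\qquad\nu=\frac{1/r-\varepsilon}{1+2\varepsilon}.$$

If $x\perp e_i$ for all $i\ge n$, then $\Phi_k(x)=0$ for $k\ge n$. Thus $Ax$ depends only on $x$ and $e_1,\dots,e_n$. Choosing the $e_n$ as in the preceding proof gives $\|s_n-p\|\ge r^n\|p\|$. As $r\downarrow0$, the number $\nu$ takes all large values and $r\nu\to1$. □

## 6 Conclusions

For an affine operator with prescribed numerical range, adding a maximal monotone term does not change the optimal linear factor. In the self-adjoint case it does not change the minimax error at any iteration. For monotone Lipschitz operators that are differentiable at the solution, this gives the exact optimal $R$-linear factor under the assumptions of [3].

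Some limitations remain. For a general set $W$, Algorithm 3.1 stores all past iterates. The guarantee for Algorithm 4.1 is asymptotic, and we make no claim about its practical efficiency. For nondifferentiable monotone $A$, the optimal factor lies in $[\rho_*,\rho_0]$ and exceeds $\rho_*$ when $\nu/L$ is large, but we have not determined its exact value.

## References

1. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
2. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
3. Tan, B., Qin, X.: On relaxed inertial projection and contraction algorithms for solving monotone inclusion problems. Adv. Comput. Math. **50**, article no. 59 (2024)
4. Kotsalis, G., Lan, G., Li, T.: Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. SIAM J. Optim. **32**, 2041–2073 (2022)
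5. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
6. Golub, G.H., Varga, R.S.: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. **3**, 147–168 (1961)
7. Eiermann, M.: Fields of values and iterative methods. Linear Algebra Appl. **180**, 167–197 (1993)
8. Beckermann, B.: Image numérique, GMRES et polynômes de Faber. C. R. Math. Acad. Sci. Paris **340**, 855–860 (2005)
9. Beckermann, B., Goreinov, S.A., Tyrtyshnikov, E.E.: Some remarks on the Elman estimate for GMRES. SIAM J. Matrix Anal. Appl. **27**, 772–778 (2005)
10. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
11. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
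12. Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. In: AISTATS (2020). arXiv:2001.00602
13. Van Scoy, B., Freeman, R.A., Lynch, K.M.: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. **2**, 49–54 (2018)
14. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity **68**, article no. 101590 (2022)
15. Upadhyaya, M., Berg Thomsen, D., Dieuleveut, A., Taylor, A.B.: An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929 (2026)
16. Delyon, B., Delyon, F.: Generalization of von Neumann's spectral sets and integral representation of operators. Bull. Soc. Math. France **127**, 25–41 (1999)
17. MacCamy, R.C., Wong, J.S.W.: Stability theorems for some functional equations. Trans. Amer. Math. Soc. **164**, 1–37 (1972)
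18. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
19. Kövari, T., Pommerenke, Ch.: On Faber polynomials and Faber expansions. Math. Z. **99**, 193–206 (1967)
20. Duren, P.L.: Univalent Functions. Springer, New York (1983)
21. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision **40**, 120–145 (2011)
22. Gibali, A., Thong, D.V.: Tseng type methods for solving inclusion problems and its applications. Calcolo **55**, article no. 49 (2018)
23. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: FOCS (2023)
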